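\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RPI}{\texttt{RPI}}
\newcommand{\UCPI}{\texttt{UCPI}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{Id}}

\title{Estimating the Spectral Gap of a Markov Chain at the Parametric Rate in Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence bounds for the spectral gap $\gamma=1-\lambda_2$ of a lazy reversible Markov chain on $N$ states, when transitions can be simulated but memory is scarce. Given $n$ transitions, the \UCPI{} algorithm of Combes and Touati uses $\cO((\ln n)^2)$ words of memory. Its error bound decays roughly as $n^{-(1-r)/2}$, where $r=\ln\lambda_2/\ln\lambda_3$, and as $1/\ln n$ when $r=1$. We introduce \RPI{} (Replicable Power Iteration), which runs in time $\cO(n)$ with $\cO(s+\ln n)$ words, for any $1\le s\le N$, and returns a two-sided interval of width $\cO(n^{-1/2})$, uniformly over all such chains on $N$ states. When $r<1$ the width is at most a universal constant times $\sqrt{\gamma N/(sn)}$, after a burn-in that is polynomial in $N$ for fixed $r$. We also prove that with $S$ bits of memory an error of order $\sqrt{\gamma\max(1,N/S)/n}$ is unavoidable. For a class of chains with a simple second eigenvalue, this determines the trade-off between memory and sample size at high accuracy, up to one logarithmic factor.
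\end{abstract}

\section{Introduction and related work}

\subsection{Introduction and contribution}

Let $P$ be the transition matrix of a lazy, irreducible and reversible Markov chain on $N$ states, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. The spectral gap $\gamma=1-\lambda_2$ governs how long the chain must be run to approach stationarity \cite{LPW}. We wish to bound $\gamma$ from $n$ simulated transitions, with too little memory to hold even one number per state.

Combes and Touati \cite{CT} posed this problem and proposed the \UCPI{} algorithm. It estimates $\tau(k)=\tr(P^k)-1$ from the returns of $I=n/K$ paths of length $K$. Their main theorem states that, if $I\ge 2N\ln(2K/\delta)$, then with probability $1-\delta$ the output is an upper bound on $\lambda_2$ whose error is at most
\begin{equation}\label{eq:ct}
\min_{k\le K}\Big\{\tau(k)^{1/k}-\lambda_2+\frac{\sqrt{32N(1+\tau(k))\ln(K/\delta)}}{\sqrt I\,k\,\tau(k)^{1-1/k}}\Big\}.
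\end{equation}
A large $k$ reduces the bias, but the last term grows exponentially in $k$. The resulting rate depends on
\[
r=\frac{\ln(1/\lambda_2)}{\ln(1/\lambda_3)}\in[0,1],
\]
and is slower than $n^{-1/2}$ whenever $r>0$. We show that small memory does not force this loss; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Error, $r<1$ & Error, any $r$ & Memory (words)\\
\midrule
\UCPI{} \cite{CT} & $\tilde\cO\big(N^{\frac{1+r}2}n^{-\frac{1-r}2}\big)$ & $\cO(N/\ln n)$ & $\cO((\ln n)^2)$\\[3pt]
\RPI{} & $\cO\big(\sqrt{N/(sn)}\big)$ & $N^{\cO(\ln N)}/\sqrt n$ & $\cO(s+\ln n)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Dependence of the error bounds on $N$ and $n$ at a fixed confidence level. The bounds for $r<1$ hold after a burn-in. Both algorithms take time $\cO(n)$.}
\end{table}

\subsubsection{Our contribution}
(a) We give an algorithm, \RPI{}, whose confidence interval for $\gamma$ is two-sided and valid at every sample size. It reaches relative error $\epsilon$ once $\gamma n/\ln(1/\delta)$ exceeds a constant times
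\[
\min\Big\{N^{\cO(\ln\frac2\epsilon)},\quad \frac{N}{s\epsilon^2}+N^{\cO(\ln\frac2{1-r})},\quad \frac{N^{\cO(\ln N)}}{\epsilon^2}\Big\}
\]
(Theorem~\ref{th:main}). The algorithm is not told $\gamma$, $r$ or $\epsilon$, and the bound does not involve the stationary distribution. (b) We show that every algorithm with $S$ bits of memory needs of order $\max(1,N/S)/(\gamma\epsilon^2)$ samples for small $\epsilon$, even when $\lambda_2$ is simple (Theorem~\ref{th:lower}). Together, (a) and (b) answer, for memory and at high accuracy, the question in \cite{CT} about the best trade-off between computation and accuracy. (c) We extend the algorithm to non-lazy chains and to a single sample path.

\subsection{Objectives}

For fixed $N$, a memory of $(\ln n)^2$ words eventually holds all of $P$, but only when $n\ge e^{N}$. A purely asymptotic rate would therefore say little. We seek finite-sample bounds under which the memory remains polylogarithmic in $N/(\gamma\epsilon)$. We also require coverage to hold without any assumption on $\lambda_3$, so that an algorithm which exploits $r<1$ must verify it from the data.

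\subsection{Related work}

\subsubsection{Plug-in methods}
Hsu et al.\ \cite{Hsu} estimate $\gamma$ to relative error $\epsilon$ from one path of length $\tilde\cO(1/(\pi_{\min}\gamma\epsilon^2))$, where $\pi_{\min}$ is the least stationary probability. They also construct empirical confidence intervals. Wolfer and Kontorovich \cite{WK} treat non-reversible chains. These methods store the transition counts, which takes up to $N^2$ words. At moderate accuracy they can need far fewer samples than ours. We borrow from \cite{Hsu} the idea of observing the chain at a lag of order $1/\gamma$.

\subsubsection{Small-space linear algebra}
Doron, Sarid and Ta-Shma \cite{DST} approximate the eigenvalues of a given symmetric stochastic matrix to constant accuracy in randomized logarithmic space. Girish, Raz and Zhan \cite{GRZ} simulate small-space quantum learners classically in polylogarithmic space. The cost is quasi-polynomial in the learner's sample size, so that simulation does not preserve a rate of convergence. We use two classical tools from this area: Savitch's recursive squaring \cite{Savitch}, and the small-space computation of characteristic polynomials \cite{Berkowitz,BCP,Borodin}. To our knowledge, the rate $n^{-1/2}$ had not been obtained for our problem with memory polylogarithmic in $N/(\gamma\epsilon)$.

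\subsubsection{Replicable rounding}
An estimate rounded to a randomly shifted grid can be reproduced exactly from fresh samples. This device goes back to Saks and Zhou \cite{SZ}. It is used in small-space computation \cite{TaShma,GRZ} and underlies replicable learning \cite{ILPS}. We apply it to square roots of transition probabilities, which removes $\pi_{\min}$ from the analysis. We then use it to evaluate a two-sided Rayleigh quotient \cite{Ostrowski} at approximate eigenvectors that are never stored.

\subsubsection{Lower bounds under memory constraints}
Cutting a stream into blocks that communicate through the memory is a standard technique; see for instance \cite{Shamir}. Our bound on the trace of the Fisher information of a block follows Barnes, Han and \"Ozg\"ur \cite{BHO}. We must additionally handle adaptive queries, and a memory that already carries information about the eigenvectors.

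\medskip
Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes \RPI{}. Section~\ref{sec:analysis} contains the upper and lower bounds, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:conc} some open questions. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Definitions}

The state space is $\Omega=\{1,\dots,N\}$ with $N\ge3$. The matrix $P$ is irreducible, reversible with respect to $\pi$, and satisfies $P(x,x)\ge1/2$. We set $r=0$ if $\lambda_3=0$. Since $\tr P\ge N/2$, we have $\lambda_2\ge1/4$. It is convenient to estimate
\[
\alpha=\ln(1/\lambda_2),\qquad\text{which satisfies }\gamma\le\alpha\le\ln4 .
\]
An interval is \emph{$\epsilon$-accurate} if it contains $\alpha$ and is contained in $[(1-\epsilon)\alpha,(1+\epsilon)\alpha]$.

For a matrix $E$, define
\[
E^\circ(x,y)=\sqrt{\pi(x)/\pi(y)}\,E(x,y),\qquad \|E\|=\Big(\sum_{x,y}E^\circ(x,y)^2\Big)^{1/2}.
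\]
The map $E\mapsto E^\circ$ preserves products and diagonal entries. The norm is submultiplicative and is increasing in the absolute values of the entries. By reversibility, $(P^k)^\circ$ is symmetric, with entries $\sqrt{P^k(x,y)P^k(y,x)}$. We write $|\cdot|_2$ for the Euclidean norm. The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

\subsection{Computational model}

We use the Random Transition Function (RTF) model of \cite{CT}. A call to $\texttt{NextState}(x)$ returns an independent draw from $P(x,\cdot)$, and $\texttt{Uniform}$ returns a uniform state. Both take unit time. At most $n\ge N$ calls to $\texttt{NextState}$ are allowed.

Memory is counted in words of $\cO(\ln n)$ bits, and time in operations on words. Matrix computations use floating-point numbers. We take the mantissa long enough that any sum of at most $n$ terms, each a product or quotient of at most three stored numbers, is computed with error at most
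\begin{equation}\label{eq:float}
\nu\times(\text{sum of the absolute values of the terms}),\qquad \nu=n^{-2}.
\end{equation}
As in \cite{CT}, evaluating or inverting an elementary function is charged unit time. This is needed only to set parameters and to form the endpoints of intervals.

\section{The RPI Algorithm}\label{sec:alg}

\UCPI{} must detect a signal of size $\lambda_2^k$ next to the eigenvalue $1$, which is why its variance grows with $k$. \RPI{} removes the eigenvalue $1$ while the signal is still polynomially large. Higher powers are then obtained by computation. Propositions~\ref{prop:pilot}--\ref{prop:square} are proved in Appendix~\ref{app:blocks}.

\subsection{Removing the stationary eigenvalue}\label{sec:pilot}

A pilot stage finds the time scale of the chain, using the return probabilities of \cite{CT}. Let $I_l=\lceil5N^4\ln(2^{l+4}/\delta)\rceil$, and let $J\ge0$ be the largest integer with $\sum_{i=0}^J2^iI_{J-i}\le n/4$. For $i=0,\dots,J$, draw $I_{J-i}$ paths of length $2^i$ from uniform starting states, and put
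\[
\hat\tau_i=N\times(\text{fraction of these paths that end where they started})-1 .
\]
The pilot returns $t=2^i$ for the first $i$ with $\hat\tau_i\le2/(3N)$. It fails if there is no such $J$ or $i$.

\begin{proposition}\label{prop:pilot}
With probability at least $1-\delta/4$, both of the following hold. Any value $t$ returned by the pilot satisfies
\begin{equation}\label{eq:t}
\ln N\le\alpha t\le6\ln N .
\end{equation}
The pilot does not fail if $n\ge CN^5\ln(1/\delta)/\gamma$.
\end{proposition}

Assume \eqref{eq:t} for the rest of this section, and let
\[
A=P^t-P^{2t}.
\]
Its eigenvalues are $a_i=\lambda_i^t(1-\lambda_i^t)$. In particular $a_1=0$. Since $\lambda_2^t\le1/3$, we also have
\begin{equation}\label{eq:a}
a:=a_2\ge a_3\ge\dots\ge a_N\ge0,\qquad a\ge\tfrac23N^{-6}.
\end{equation}
Moreover $\ln(1/a)=\phi(\alpha t)$, where $\phi(w)=w-\ln(1-e^{-w})$ satisfies $\phi'\ge1/2$ on $[\ln3,\infty)$. This has two consequences. First, comparing $\phi(\alpha t/r)$ with $\phi(\alpha t)$ gives
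\begin{equation}\label{eq:sep}
a_3/a\le N^{-(1-r)/2}.
\end{equation}
Second, the interval $\Inv(y,\Delta)=\{\alpha'\ge(\ln N)/t:\ |\phi(\alpha't)-y|\le\Delta\}$ satisfies
\begin{equation}\label{eq:inv}
|y-\ln(1/a)|\le\Delta\ \Longrightarrow\ \Inv(y,\Delta)\text{ is }\tfrac{4\Delta}{\ln N}\text{-accurate}.
\end{equation}

\subsection{Replicable entries}

We next obtain access to a fixed approximation of $A$ without storing it. The parameters are a mesh $h<1$, which is a power of two with $h^{-2}\le n$, and a number of accesses $T$. Let $H=40N^2$. Draw one shift $\omega$ uniformly from $\{0,1/H,\dots,(H-1)/H\}$, and define, for $k\in\{t,2t\}$,
\[
\rd(p)=h\max\{0,\lfloor\sqrt p/h-\omega\rfloor\},\qquad R_k(x,y)=\rd(P^k(x,y)).
\]
To \emph{read} $R_k(x,y)$, we draw $M=\lceil4H^2h^{-2}\ln(40T)\rceil$ fresh paths of length $k$ from $x$ and return $\rd(\hat p)$, where $\hat p$ is the fraction ending at $y$. The number of calls needed for $T$ reads is at most
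\begin{equation}\label{eq:cost}
\cC(h,T)=2tMT=\cO\big(tN^4h^{-2}T\ln(2T)\big).
\end{equation}
The \emph{ideal run} of a procedure is the run, on the same randomness, in which every read returns exactly $R_k(x,y)$.

\begin{proposition}\label{prop:read}
If the ideal run makes at most $T$ reads, the actual run coincides with it with probability at least $9/10$.
\end{proposition}

\subsection{Recursive squaring}

Define
\[
G_0(x,y)=R_t(x,y)^2-R_{2t}(x,y)^2,\qquad G_{i+1}(x,y)=\sum_{z\in\Omega}G_i(x,z)G_i(z,y),
\]
where each sum is evaluated in floating point in a fixed order. An entry of $G_i$ is recomputed recursively whenever it is needed. This takes $2(2N)^i$ reads and $\cO(i+1)$ words.

\begin{proposition}\label{prop:square}
Let $\eta=hN^9$. For every shift $\omega$ and every $i$ with $4^i\eta\le1$,
\[
\|G_i-A^{2^i}\|\le4^i\eta\,a^{2^i}.
\]
The symmetric matrix $B(x,y)=R_t(x,y)R_t(y,x)-R_{2t}(x,y)R_{2t}(y,x)$ satisfies $|\lambda_{\max}(B)-a|\le\eta a-h$.
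\end{proposition}

The error in $G_i$ is proportional to the signal $a^{2^i}$, however small that signal is.

\subsection{Three estimates}\label{sec:routines}

Each routine below has a budget of $n'$ calls, draws its own shift, and returns an interval for $\alpha$. It returns $[0,\infty]$ if its parameters cannot be chosen as required or if its result is empty or undefined. It also stops and returns $[0,\infty]$ if wrong reads would make it exceed the worst-case calls, time or memory of an ideal run.

\subsubsection{Routine 1: the largest diagonal entry}
For $j\ge0$, let $h$ be the largest power of two with $4^jhN^9\le1/(2N)$, and let $T=(2N)^{j+1}$. Choose the largest $j$ with $\cC(h,T)\le n'$. Compute $g=\max_xG_j(x,x)$ and return $\Inv(2^{-j}\ln(1/g),\,2^{-j}\ln(2N))$.

\subsubsection{Routine 2: a Rayleigh quotient}
If $G_j$ is nearly of rank one, one of its rows and one of its columns approximate the left and right eigenvectors of $\lambda_2$. The error of a Rayleigh quotient is quadratic in the error of these vectors, so the expensive reads only need accuracy about $\sqrt\epsilon$. This cancellation uses the same vectors in every term, which replicability guarantees.

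Set
\[
u=\lceil t/\ln N\rceil,\qquad m=\Big\lfloor\frac{n'}{6u\lceil N/s\rceil}\Big\rfloor ,
\]
and require $m\ge N^2$. Let $\rho$ be the largest power of two with $\rho\le m^{-1/4}/(60N)$. For $j\ge0$, let $h$ be the largest power of two with $4^{j+1}hN^9\le\rho/(20N)$, and let $T=6N^2(2N)^{j+1}$. Choose the largest $j$ with $\cC(h,T)\le n'/2$, and proceed as follows.
\begin{enumerate}
\item Compute the traces $D_j$ of $G_j$ and $D_{j+1}$ of $G_{j+1}$. Return $[0,\infty]$ unless
\begin{equation}\label{eq:test}
D_j^2\le(1+\rho)D_{j+1}.
\end{equation}
\item Find a state $o$ maximizing $G_j(o,o)$, and compute $Z=G_{j+1}(o,o)$. Write $\ell(x)=G_j(o,x)$ and $f(y)=G_j(y,o)$. Set $U=0$.
\item Split $\Omega$ into $\lceil N/s\rceil$ blocks of at most $s$ consecutive states. For each block $\mathcal B$ in turn, compute and store $(f(y))_{y\in\mathcal B}$. Then, for each $x\in\Omega$, compute $\ell(x)$ and draw
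\[
m_x=\big\lceil m\big(|\ell(x)f(x)|/Z+1/N\big)\big\rceil
\]
paths of length $u$ from $x$, recomputing $f(x)$ to obtain $m_x$. For each path with endpoint $Y\in\mathcal B$, add $\ell(x)f(Y)/m_x$ to $U$.
\item Return $\{\alpha'\ge0:\ |e^{-\alpha'u}-U/Z|\le11/\sqrt m\}$.
\end{enumerate}

\subsubsection{Routine 3: bisection}
Let $T=\lceil N^{c_0\ln N}\rceil$, with $c_0$ fixed in Appendix~\ref{app:r3}. Let $h$ be the smallest power of two with $\cC(h,T)\le n'$, and require $\eta=hN^9\le1/2$. Find by bisection the least multiple $\hat a$ of $h$ in $[0,1]$ such that $\hat a\,\Id-B$ is positive semidefinite. Each test is exact and uses Fact~\ref{fact:psd}. The entries of $B$ are read on demand, except that they are read once and stored if $N^2<\log_2(1/h)$. Return $\Inv(\ln(1/\hat a),2\eta)$.

\subsection{Algorithm statement}

Algorithm~\ref{alg} repeats each routine, takes medians and intersects the results. After the pilot, the repetitions are independent and may be run in parallel.

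\begin{algorithm}[ht]
\caption{\RPI{} (Replicable Power Iteration)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} budget $n$, confidence parameter $\delta$, block size $s$
\STATE Run the pilot to obtain $t$; if it fails, output $[0,1]$
\STATE $n_{\rm rep}\gets$ least odd integer $\ge8\ln(4/\delta)$;\quad $n'\gets\lfloor n/(4n_{\rm rep})\rfloor$
\FOR{$i=1,2,3$}
\STATE Run Routine $i$ independently $n_{\rm rep}$ times, each with budget $n'$
\STATE $\alpha_i^-,\alpha_i^+\gets$ medians of the left and of the right endpoints
\ENDFOR
\STATE $\hat\gamma_-\gets1-\exp(-\max_i\alpha_i^-)$;\quad $\hat\gamma_+\gets1-\exp(-\min_i\alpha_i^+)$
\STATE {\bfseries Output:} $[\hat\gamma_-,\hat\gamma_+]$, or $[0,1]$ if this is empty
\end{algorithmic}
\end{algorithm}

\section{Analysis of RPI}\label{sec:analysis}

\subsection{A generic analysis}

For a sufficiently large universal constant $c$, define
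\[
\cN_1(\epsilon)=N^{c\ln\frac2\epsilon},\qquad
\cN_2(\epsilon)=\frac N{s\epsilon^2}+N^{c\ln\frac2{1-r}},\qquad
\cN_3(\epsilon)=\frac{N^{c\ln N}}{\epsilon^2},
\]
with $\cN_2=\infty$ if $r=1$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let $n\ge N\ge3$, $1\le s\le N$ and $0<\delta\le1/2$. \RPI{} makes at most $n$ calls to $\texttt{NextState}$, runs in time $\cO(n)$, and uses $\cO(s+\ln(n/\delta))$ words. For every lazy, irreducible and reversible $P$, the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] $\hat\gamma_-\le\gamma\le\hat\gamma_+$;
\item[(b)] $(1-\epsilon)\gamma\le\hat\gamma_-$ and $\hat\gamma_+\le(1+\epsilon)\gamma$ for every $\epsilon\in(0,1]$ such that
\[
n\ge C\,\frac{\ln(1/\delta)}\gamma\,\min\{\cN_1(\epsilon),\cN_2(\epsilon),\cN_3(\epsilon)\}.
\]
\end{itemize}
\end{theorem}

In particular, $\hat\ell_\star=1-\hat\gamma_-$ is an upper confidence bound for $\lambda_2$, as in \cite{CT}. The other endpoint tells the user how tight that bound is.

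\subsection{Scaling of the estimation error}

\begin{proposition}\label{prop:scaling}
Let $\bar n=\gamma n/(C\ln(1/\delta))$, with $C$ as in Theorem~\ref{th:main}. With probability at least $1-\delta$,
\[
0\le\hat\ell_\star-\lambda_2\le\sqrt{\frac{C\gamma N^{c\ln N}\ln(1/\delta)}n}\,.
\]
If $r<1$ and $\bar n\ge2N^{c\ln\frac2{1-r}}$, then on the same event
\[
\hat\ell_\star-\lambda_2\le\sqrt{\frac{2C\gamma N\ln(1/\delta)}{sn}}\,.
\]
Both bounds hold for $\EE|\hat\ell_\star-\lambda_2|$ after adding $\delta$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:main} with $\epsilon^2=N^{c\ln N}/\bar n$ and with $\epsilon^2=2N/(s\bar n)$. If $\epsilon>1$, the bound follows from $\hat\gamma_-\ge0$. Outside the event of the theorem the error is at most $1$.
\end{proof}

Thus $r$ no longer appears in the exponents of $n$ and $N$ in the error. It affects only the burn-in. The corresponding sample size in \cite{CT} scales as $\epsilon^{-2/(1-r)}N^{(1+r)/(1-r)}$. In $\cN_2$ the power of $1/\epsilon$ is $2$, and the power of $N$ is logarithmic in $1/(1-r)$.

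The slow rate of \UCPI{} at $r=1$ is a property of the algorithm itself. In that case $\tau(k)\ge2\lambda_2^k$. Whenever its upper bounds on the traces are correct, its output is therefore at least $\min(1,2^{1/K}\lambda_2)$. With the recommended $K=(\ln n)^2$, its error is at least of order $\min(\gamma,(\ln n)^{-2})$.

For small $n$, the bound \eqref{eq:ct} can be better than ours. One may split $n$ and $\delta$ equally between the two algorithms and report the smaller upper bound on $\lambda_2$. This keeps both guarantees, at an additional cost of $\cO(K)$ words.

\subsection{The trade-off between memory and accuracy}

An \emph{$S$-bit algorithm} keeps a memory content in $\{0,1\}^S$. Each queried state is a function of the current content. The next content is a function of the current content and the answer. The output is a function of the final content. These functions are arbitrary, and may depend on the index of the call and on a random seed that is not charged to the memory.

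Let $\mathcal P(N,\gamma_0)$ be the set of lazy, irreducible and reversible chains on $N$ states with $\gamma_0/2\le\gamma\le\gamma_0$ and $1-r\ge N^{-5}$.

\begin{theorem}\label{th:lower}
There is a universal $c_*>0$ with the following property. Let $N\ge4$, $S\ge1$, $0<\gamma_0\le1/2$ and $0<\epsilon\le c_*N^{-4}$. Suppose that an $S$-bit algorithm making $n$ calls outputs $\hat\gamma$ with $\PP(|\hat\gamma-\gamma|\le\epsilon\gamma)\ge3/4$ for every $P\in\mathcal P(N,\gamma_0)$. Then
\[
n\ge\frac{c_*}{\gamma_0\epsilon^2}\max\Big(1,\frac NS\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining the two theorems gives the trade-off.

\begin{proposition}\label{prop:tradeoff}
Let $N\ge4$, $\gamma_0\le1/2$, $\epsilon\le N^{-C\ln N}$ and $\Lambda=\ln(1/(\gamma_0\epsilon))$, and let $S\ge C\Lambda^2$. The least number $n^\star$ of calls with which an $S$-bit algorithm can meet the requirement of Theorem~\ref{th:lower} satisfies
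\[
\frac{c_*}{\gamma_0\epsilon^2}\max\Big(1,\frac NS\Big)\le n^\star\le\frac{C}{\gamma_0\epsilon^2}\max\Big(1,\frac{N\Lambda}S\Big).
\]
\end{proposition}
\begin{proof}
On $\mathcal P(N,\gamma_0)$, the second term of $\cN_2$ is at most $N^{c\ln(2N^5)}\le\epsilon^{-2}$. With $\delta=1/4$, \RPI{} therefore needs $n=\cO(N/(s\gamma_0\epsilon^2))$ calls. Then $\ln n=\cO(\Lambda)$, and the memory is $\cO((s+\Lambda)\Lambda)$ bits. Take $s=\min(N,\lfloor S/(C_1\Lambda)\rfloor)$ with $C_1$ large enough.
\end{proof}

\subsection{Computational complexity}

At the sample size of Theorem~\ref{th:main}(b), and for fixed $\delta$, we have $\ln n=\cO((\ln N)^2+\ln(1/(\gamma\epsilon)))$. With $s=1$ the memory is thus polylogarithmic in $N/(\gamma\epsilon)$, also when counted in bits. The time is polynomial in $N/(\gamma\epsilon)$ if either $\epsilon$ or $r<1$ is fixed, and is quasi-polynomial in $N$ in general.

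A polynomial time bound for all $\epsilon$ and $r$ would have a consequence in complexity theory. Let $E$ be a symmetric $d\times d$ matrix with entries in $[-1,1]$. Consider the chain on $\{1,\dots,d\}\times\{\pm1\}$ that holds with probability $1/2$, and otherwise moves from $(i,\sigma)$ to $(j,\sigma')$ with probability $(1+\sigma\sigma'E_{ij}/2)/(2d)$. A transition is simulated by looking up one entry of $E$, and the gap is
\[
\frac12-\frac{\max(0,\lambda_{\max}(E))}{4d}.
\]
Approximating an extreme eigenvalue to inverse polynomial accuracy is complete for unitary quantum logarithmic space \cite[Corollary~2]{FL}. An estimator with polynomial time and polylogarithmic memory would therefore give a randomized classical simulation of that class with the same resources. We are not aware of such a simulation; see \cite{LTC}.

\section{Extensions}\label{sec:ext}

Both reductions below are adapted from \cite{CT}.

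\subsection{Non-lazy chains}

Let $P$ be reversible, irreducible and aperiodic, and let $\lambda_\star=\max(\lambda_2,|\lambda_N|)$. The chain $(\Id+P^2)/2$ is lazy, costs at most two calls per step, and has gap $(1-\lambda_\star^2)/2$. Applying \RPI{} to it yields a confidence interval for the absolute gap $1-\lambda_\star$, where $r$ now refers to the new chain. If $\lambda_\star\ge1/2$, the relative error increases by a factor of at most $4$.

\subsection{A single sample path}

Suppose that only one path of length $n$ is available, as a stream. A call to $\texttt{NextState}(x)$ is served by advancing until the path is at $x$ and returning the following state. By the strong Markov property, the answers have the same law as in the RTF model.

Run \RPI{} successively with the budgets $2^i\in[N,n]$ and confidence parameter $\delta'=\delta/\log_2n$. Report the last completed interval, or $[0,1]$ if there is none. A union bound, applied on an infinite extension of the path, gives coverage $1-\delta$.

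Let $\xi_{\max}$ be the largest expected hitting time. By Markov's inequality, each window of $\lceil2\xi_{\max}\rceil+1$ steps serves a call with conditional probability at least $1/2$. A Chernoff bound then shows that Theorem~\ref{th:main}(b) holds with probability $1-2\delta$, once $\delta$ is replaced by $\delta'$ in the required sample size and that size is multiplied by $\cO(\xi_{\max})$.

\section{Conclusion}\label{sec:conc}

The spectral gap of a reversible chain can be bracketed at the rate $n^{-1/2}$ in linear time and polylogarithmic memory. On the class $\mathcal P(N,\gamma_0)$ and at high accuracy, having only $S\le N$ bits multiplies the sample size by $N/S$, up to a logarithm.

These results concern rates. The exponent $c$ is large and has not been optimized, and we report no experiments. Two questions remain. The chains in our lower bound have $r$ close to $1$, and we do not know whether the factor $N/S$ is necessary for fixed $r$. We also do not know the trade-off at moderate accuracy, where the burn-in dominates.

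\appendix

\section{Preliminary technical facts}

\begin{fact}\label{fact:sqrt}
If $\hat p$ is the mean of $M$ independent Bernoulli variables with parameter $p$, then $\PP(|\sqrt{\hat p}-\sqrt p|\ge x)\le2e^{-Mx^2}$ for all $x>0$.
\end{fact}
\begin{proof}
The inequality $\ln y\le2(\sqrt y-1)$ shows that the Bernoulli Kullback--Leibler divergence satisfies
\[
D(q\|p)\ge(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2.
\]
Apply the Chernoff bound $e^{-MD(q\|p)}$ to each tail.
\end{proof}

\begin{fact}\label{fact:psd}
A deterministic machine with read-only access to a symmetric integer matrix $E$, written with $L$ bits, can decide whether $E$ is positive semidefinite using $\cO((\ln L)^2)$ bits of work space and $2^{\cO((\ln L)^2)}$ steps.
\end{fact}
\begin{proof}
The coefficients of the characteristic polynomial of an integer matrix are computed by uniform Boolean circuits of polynomial size and depth $\cO((\ln L)^2)$ \cite{BCP,Berkowitz}. They can hence be computed in work space $\cO((\ln L)^2)$ \cite{Borodin}. The time bound follows by counting configurations. Finally, $E$ is positive semidefinite if and only if $\det(z\,\Id+E)$ has no negative coefficient: necessity is clear, and such a polynomial has no positive root.
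\end{proof}

\section{Proofs of Propositions~\ref{prop:pilot}--\ref{prop:square}}\label{app:blocks}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
We have $\EE\hat\tau_i=\tau(2^i)$ and $\lambda_2^k\le\tau(k)\le N\lambda_2^k$. By Hoeffding's inequality,
\[
\PP\Big(|\hat\tau_i-\tau(2^i)|>\frac1{3N}\Big)\le2\exp\Big(-\frac{2I_{J-i}}{9N^4}\Big)\le\delta\,2^{-(J-i)-3}.
\]
These probabilities sum to at most $\delta/4$. Suppose that none of these deviations occurs.

If $t$ is returned, then $\lambda_2^t\le\tau(t)\le1/N$. Since $\tau(1)\ge1/2>1/N$, we have $t\ge2$. The pilot did not stop at $t/2$, so $N\lambda_2^{t/2}\ge\tau(t/2)>1/(3N)$. This gives $\lambda_2^t\ge N^{-6}$ and proves \eqref{eq:t}.

If $2^J\alpha\ge3\ln N$, then $\tau(2^J)\le N^{-2}\le1/(3N)$, and the pilot stops. Since $\sum_i2^iI_{J-i}=\cO(2^JN^4\ln(1/\delta))$ and $\alpha\ge\gamma$, the stated budget affords such a $J$.
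\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:read}]
Call $\omega$ good if all $2N^2$ numbers $\sqrt{P^k(x,y)}/h-\omega$ are at distance at least $1/(2H)$ from the integers. Each number excludes at most one of the $H$ shifts, so $\omega$ is good with probability at least $19/20$.

For a good shift, a read of an entry with probability $p$ is correct unless $|\sqrt{\hat p}-\sqrt p|\ge h/(2H)$. By Fact~\ref{fact:sqrt}, this has probability at most $1/(20T)$ given the past. The two runs agree until the first wrong read, so a union bound over the $T$ reads concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
We have $0\le\sqrt p-\rd(p)\le2h$, and hence $0\le p-\rd(p)^2\le4h\sqrt p$. By reversibility,
\[
\sum_{x,y}\frac{\pi(x)}{\pi(y)}\big(P^k(x,y)-R_k(x,y)^2\big)^2\le16h^2\sum_{x,y}P^k(y,x)=16h^2N .
\]
So $\|G_0-A\|\le8h\sqrt N$. By \eqref{eq:a} and $N^{5/2}>15$, we also have $9h\sqrt N\le\eta a$.

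Put $e_i=\|G_i-A^{2^i}\|/a^{2^i}$, so that $e_0\le\eta$. Suppose that $e_i\le1$, and write $k=2^i$ and $G_i=A^k+E$. Then
\[
G_i^2-A^{2k}=A^kE+EA^k+E^2 .
\]
The operator norm of $(A^k)^\circ$ is $a^k$, so this matrix has norm at most $(2e_i+e_i^2)a^{2k}$. By \eqref{eq:float}, the rounding error in entry $(x,y)$ is at most $\nu\sum_z|G_i(x,z)||G_i(z,y)|$. The matrix of rounding errors therefore has norm at most
\[
\nu\|G_i\|^2\le\nu(\sqrt N+1)^2a^{2k}\le\eta a^{2k},
\]
because $\nu\le h$. Hence $e_{i+1}\le3e_i+\eta$, and $e_i\le4^i\eta$ follows by induction.

For $B$, use $0\le\sqrt{pp'}-\rd(p)\rd(p')\le2h(\sqrt p+\sqrt{p'})$ with $p=P^k(x,y)$ and $p'=P^k(y,x)$. It shows that the Frobenius norm of $B-A^\circ$ is at most $8h\sqrt N\le\eta a-h$. Both matrices are symmetric, so Weyl's inequality applies.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The main step is the following statement about a single run.

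\begin{proposition}\label{prop:run}
Assume \eqref{eq:t}, and let $i\in\{1,2,3\}$. With probability at least $4/5$, Routine $i$ returns an interval that contains $\alpha$ and is $\epsilon$-accurate for every $\epsilon\in(0,1]$ with $n'\ge C\cN_i(\epsilon)/\gamma$.
\end{proposition}

By Proposition~\ref{prop:read}, it suffices to show that, for each fixed shift, the ideal run makes at most $T$ reads, respects its budget, and has this property with probability at least $9/10$. Note that $t\le6(\ln N)/\gamma$.

\subsection{Routine 1}

The $N$ diagonal entries take $T$ reads. Let $k=2^j$. The largest diagonal entry of $A^k$ lies in $[a^k/N,a^k]$. By Proposition~\ref{prop:square}, $g$ differs from it by at most $a^k/(2N)$. Thus $|\ln g-k\ln a|\le\ln(2N)$, and by \eqref{eq:inv} the interval is $(8/k)$-accurate.

By \eqref{eq:cost}, level $j$ costs at most $tN^{c_1(j+1)}$ calls. If $n'\ge C\cN_1(\epsilon)/\gamma$, the level $\lceil\log_2(8/\epsilon)\rceil$ is affordable, and so $8/k\le\epsilon$.

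\subsection{Routine 2}

The routine evaluates at most $2N^2+2N$ entries of $G_j$ and $N+1$ entries of $G_{j+1}$. This takes at most $(4N+4)(2N)^{j+1}\le T$ reads. It runs only if $n\ge h^{-2}\ge3^{18}$, so $\nu\le3^{-36}$.

\paragraph{Step 1: the rank test.}
Let $k=2^j$, $b_i=(a_i/a)^k\in[0,1]$ and $\beta=\sum_{i\ge3}b_i$. Then
\[
\tr A^k=(1+\beta)a^k,\qquad a^{2k}\le\tr A^{2k}\le(1+\beta)a^{2k}.
\]
For $i\in\{j,j+1\}$, Proposition~\ref{prop:square} gives $\|G_i-A^{2^i}\|\le\rho a^{2^i}/(20N)$. Using $\sum_x|E(x,x)|\le\sqrt N\|E\|$, \eqref{eq:float} and $2N\nu\le\eta\le\rho/(80N)$, we obtain
\[
|D_i-\tr A^{2^i}|\le\Big(\frac\rho{20\sqrt N}+2N\nu\Big)a^{2^i}\le\frac\rho{20}\,a^{2^i}.
\]
Consequently,
\[
(1+\beta)\frac{(1-\rho/20)^2}{1+\rho/20}\le\frac{D_j^2}{D_{j+1}}\le(1+\beta)^2\frac{(1+\rho/20)^2}{1-\rho/20}.
\]
Since $\rho\le1$, the test \eqref{eq:test} passes if $\beta\le\rho/5$, and it passes only if $\beta\le2\rho$. If it fails, the output $[0,\infty]$ contains $\alpha$. In Steps 2--4 we assume that it passes.

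\paragraph{Step 2: the eigenvectors.}
Let $v$ be a unit eigenvector of $P^\circ$ for $\lambda_2$. The Frobenius norm of $G_j^\circ/a^k-vv^\top$ is at most $\beta+\rho/(20N)\le3\rho$. Since $o$ maximizes the diagonal,
\[
v_o^2\ge1/N-6\rho\ge1/(4N).
\]
Choose the sign of $v$ so that $v_o>0$, and put
\[
\sigma=a^kv_o,\qquad p_x=G_j^\circ(o,x)/\sigma,\qquad q_y=G_j^\circ(y,o)/\sigma .
\]
Then
\begin{equation}\label{eq:pq}
\ell(x)f(y)=\sigma^2p_xq_y\sqrt{\pi(x)/\pi(y)},
\end{equation}
and
\[
\max(|p-v|_2,|q-v|_2)\le6\sqrt N\rho\le\zeta:=m^{-1/4}/10 .
\]
In particular $|p|_2,|q|_2\le1.1$ and $\langle p,q\rangle\in[0.79,1.21]$. By \eqref{eq:float}, $Z/\sigma^2$ is within $1.21\nu$ of $\langle p,q\rangle$.

\paragraph{Step 3: the allocation.}
These bounds and $m\ge N^2$ give, with room for rounding,
\[
m_x\ge0.8\,m\big(|p_xq_x|+1/N\big),\qquad\sum_xm_x\le N+2.6\,m\le3m .
\]
The paths of length $u$ therefore use at most $3mu\lceil N/s\rceil\le n'/2$ calls. Also $4\zeta^2\le1/N$, so
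\[
p_x^2\le2|p_xq_x|+(p_x-q_x)^2\le2|p_xq_x|+1/N .
\]
It follows that
\begin{equation}\label{eq:alloc}
p_x^2/m_x\le2.5/m\qquad\text{for all }x .
\end{equation}

\paragraph{Step 4: bias and variance.}
Let $Q=P^u$ and $\mu=\lambda_2^u$. Let $\bar U$ be the sum defining $U$ in exact arithmetic, and put $\bar\mu=\bar U/(\sigma^2\langle p,q\rangle)$. By \eqref{eq:pq}, $\EE\bar U=\sigma^2p^\top Q^\circ q$. The symmetric matrix $Q^\circ-\mu\,\Id$ annihilates $v$ and has operator norm at most $1$. Hence
\[
|\EE\bar\mu-\mu|=\frac{|(p-v)^\top(Q^\circ-\mu\,\Id)(q-v)|}{\langle p,q\rangle}\le\frac{\zeta^2}{0.79}\le\frac{0.02}{\sqrt m}.
\]
The paths are independent. Using \eqref{eq:pq}, reversibility and \eqref{eq:alloc},
\[
\Var\bar U\le\sum_{x,y}\frac{\ell(x)^2f(y)^2Q(x,y)}{m_x}=\sigma^4\sum_yq_y^2\sum_x\frac{p_x^2}{m_x}\,Q(y,x)\le\frac{2.5\,\sigma^4|q|_2^2}m .
\]
Thus $\Var\bar\mu\le5/m$. By Chebyshev's inequality, $|\bar\mu-\EE\bar\mu|\le10/\sqrt m$ with probability at least $19/20$.

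It remains to account for rounding. The sum of the absolute values of the terms of $\bar U$ has expectation $\sigma^2\sum_{x,y}|p_x|Q^\circ(x,y)|q_y|\le1.21\sigma^2$. With probability at least $19/20$, it is therefore at most $25\sigma^2$. In that case \eqref{eq:float} shows that the computed value of $U/Z$ is within $200\nu\le0.5/\sqrt m$ of $\bar\mu$.

So $|U/Z-\mu|\le11/\sqrt m$ with probability at least $9/10$, and then the interval contains $\alpha$. By \eqref{eq:t} and $\alpha\le\ln4$, we have $1\le\alpha u\le8$. Every $\alpha'$ in the interval thus satisfies
\[
|e^{(\alpha-\alpha')u}-1|\le22e^8/\sqrt m .
\]
If $m\ge(44e^8/\epsilon)^2$, this gives $|\alpha'-\alpha|\le\epsilon/u\le\epsilon\alpha$.

\paragraph{Step 5: the burn-in.}
Assume $r<1$. Let $y=\log_Nm$, and let $j_0$ be the least integer with $2^{j_0}\ge(16+y)/(1-r)$. If $j\ge j_0$, then by \eqref{eq:sep}
\[
\beta\le N\cdot N^{-(16+y)/2}=N^{-7}m^{-1/2}\le\frac{m^{-1/4}}{600N}\le\frac\rho5 ,
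\]
and the test passes. We show that $j_0$ is affordable.

At level $j_0$ we have $h^{-1}=\cO(4^{j_0}N^{11}m^{1/4})$. Since $t\le u\ln N$, \eqref{eq:cost} gives $\cC(h,T)\le uN^{c_2(j_0+1)}m^{1/2}$. Now
\[
j_0+1\le2+\log_2\tfrac1{1-r}+\log_2(16+y),
\]
and $c_2\log_2(16+y)\le y/4+c_3$ for all $y\ge0$. Therefore
\[
\cC(h,T)\le u\,N^{c_4\ln\frac2{1-r}}\,m^{3/4}.
\]
This is at most $um\le n'/2$ as soon as $m\ge N^{4c_4\ln\frac2{1-r}}$.

Finally, $u\le8/\gamma$ and $\lceil N/s\rceil\le2N/s$. For $c$ and $C$ large enough, the condition $n'\ge C\cN_2(\epsilon)/\gamma$ thus implies
\[
m\ge\max\big\{N^2,\ (44e^8/\epsilon)^2,\ N^{4c_4\ln\frac2{1-r}}\big\},
\]
which is all that was required.

\subsection{Routine 3}\label{app:r3}

By Proposition~\ref{prop:square} and $\eta\le1/2$, we have $\lambda_{\max}(B)\in(0,1)$ and $|\hat a-a|\le\eta a$. Hence $|\ln\hat a-\ln a|\le2\eta$, and the interval is $8\eta$-accurate by \eqref{eq:inv}.

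Let $l=\log_2(1/h)\le\log_2n$. The bisection makes $\cO(l)$ tests. Each concerns an integer matrix $h^{-2}(z\,\Id-B)$ written with $\cO(N^2l)$ bits.

If $l\le N^2$, then by Fact~\ref{fact:psd} all the tests together take $N^{\cO(\ln N)}$ steps and $\cO((\ln N)^2)$ bits of work space. Each step needs at most four reads. We fix $c_0$ so that $T$ bounds the total number of reads and $T\ge4N^2$.

If $l>N^2$, storing $B$ takes at most $4N^2$ reads and $N^2\le\log_2n$ words. The tests then use $\cO((\ln l)^2)$ further bits and $2^{\cO((\ln l)^2)}=\cO(2^l)=\cO(n')$ steps.

By \eqref{eq:cost}, a mesh with $8hN^9\le\epsilon$ is affordable when $n'\ge C\cN_3(\epsilon)/\gamma$. This completes the proof of Proposition~\ref{prop:run}. \qed

\subsection{End of the proof}

Work on the event of Proposition~\ref{prop:pilot}. Take $c$ large enough that every $\cN_i(\epsilon)$ is at least $N^5$. If the pilot fails, then (a) holds trivially and no $\epsilon$ satisfies the condition in (b).

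Otherwise, condition on $t$, which satisfies \eqref{eq:t}. For each routine, Hoeffding's inequality shows that a majority of the runs satisfy the conclusion of Proposition~\ref{prop:run}, except with probability at most $e^{-n_{\rm rep}/8}\le\delta/4$. The interval $[\alpha_i^-,\alpha_i^+]$ then satisfies the same conclusion. The total failure probability is at most $\delta$.

Since $n_{\rm rep}=\cO(\ln(1/\delta))$, the condition in (b), with a large enough constant, implies that of Proposition~\ref{prop:run} for some $i$. The intersection of the three intervals thus contains $\alpha$, and it is $\epsilon$-accurate under the condition in (b). The map $x\mapsto1-e^{-x}$ is increasing, concave and zero at zero. It therefore sends $[(1-\epsilon)\alpha,(1+\epsilon)\alpha]$ into $[(1-\epsilon)\gamma,(1+\epsilon)\gamma]$. This proves (a) and (b).

We finish with the resources. The number of calls is at most $n/4+3n_{\rm rep}n'\le n$. The value $\rd(\hat p)$ is found exactly by $\cO(\ln(1/h))=\cO(M)$ integer operations. Apart from the tests already counted for Routine 3, a run makes $\cO(1)$ further operations per call or read. The parameters are computed once, and medians take linear time. The total time is $\cO(n)$.

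The recursion has depth $\cO(\ln n)$, since every level $i$ in use satisfies $2^i\le T\le n$. The entries of $G_i$ are integer multiples of $h^{2^{i+1}}$ of absolute value at most $(2N)^{2^i}$, so their exponents fit in $\cO(\ln n)$ bits. A block takes $s$ words, and the stored endpoints take $\cO(\ln(1/\delta))$ words. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Step 1: the family of chains.}
Let $d=\lfloor N/4\rfloor$ and $\kappa=2d/N\in[2/7,1/2]$. Take two disjoint sets $\Omega_1,\Omega_2\subset\Omega$ of size $2d$. For $l=1,2$, let $\psi_l:\Omega\to\mathbb R^d$ map $\Omega_l$ bijectively onto the $2d$ signed coordinate vectors, and vanish elsewhere. For $v=(v_1,v_2)\in\{\pm1\}^d\times\{\pm1\}^d$, put $V_l(x)=\langle v_l,\psi_l(x)\rangle$ and
\[
\xi_v(x,y)=V_1(x)V_2(y)+V_2(x)V_1(y)\in\{0,\pm1\}.
\]
Define
\[
K_{\theta,v}(x,y)=\frac{1+\theta\,\xi_v(x,y)}N,\qquad P_{\theta,v}=(1-\gamma_0)\Id+\gamma_0K_{\theta,v},
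\]
for $\theta$ between $\theta_0=N^{-4}$ and $\theta_1=\theta_0+8\epsilon\le2N^{-4}$.

The vectors $V_1$, $V_2$ and the constant vector are orthogonal, and $|V_l|_2^2=2d$. So $K_{\theta,v}$ is symmetric and stochastic, with eigenvalues $1$, $\pm\kappa\theta$, and $0$ with multiplicity $N-3$. Hence $P_{\theta,v}$ has $\gamma=\gamma_0(1-\kappa\theta)$ and $\lambda_3=1-\gamma_0$. Convexity of $-\ln(1-x)$ gives $r\le\gamma/\gamma_0\le1-N^{-5}$, so $P_{\theta,v}\in\mathcal P(N,\gamma_0)$.

The gaps at $\theta_0$ and $\theta_1$ do not depend on $v$, and they differ by more than $2\epsilon\gamma_0$. Thresholding $\hat\gamma$ therefore gives a test whose acceptance probabilities at $\theta_0$ and $\theta_1$ differ by at least $1/2$, for every $v$.

\paragraph{Step 2: reduction to Fisher information.}
A call to $P_{\theta,v}$ can be generated by tossing an independent coin. With probability $\gamma_0$ we call $K_{\theta,v}$, and otherwise we return the queried state. By Markov's inequality, the number of calls to $K_{\theta,v}$ exceeds $n_1=\lfloor8\gamma_0n\rfloor$ with probability at most $1/8$.

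Let $v$ be uniform. By averaging, we can fix the coins and the seed so that there are at most $n_1$ such calls and the acceptance probabilities differ by at least $3/8$ on average over $v$. The other calls are deterministic and can be absorbed into the memory updates. We obtain a deterministic $S$-bit algorithm that makes at most $n_1$ calls to $K_{\theta,v}$.

Let $\mathcal F_v$ be the supremum, over $\theta\in[\theta_0,\theta_1]$, of the Fisher information about $\theta$ in the final memory content, with $v$ held fixed. By the Cauchy--Schwarz inequality, the total variation distance between the laws of that content at $\theta_0$ and $\theta_1$ is at most $\frac12(\theta_1-\theta_0)\sqrt{\mathcal F_v}=4\epsilon\sqrt{\mathcal F_v}$. Therefore
\begin{equation}\label{eq:fisher}
\EE_v\mathcal F_v\ge\frac1{120\,\epsilon^2}.
\end{equation}
One answer has Fisher information at most $2$ given the past, so $\mathcal F_v\le2n_1$. This proves the theorem for $S\ge N$. From now on, let $S<N$.

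\paragraph{Step 3: one block of calls.}
Cut the calls into blocks of length $L=N^2$, padding the last block with ignored calls. Fix a block and an initial memory content $z$. Let $x_i$ and $Y_i$ be the queries and answers in the block, and let $Z'$ be the content at its end. Write $F(z,v,\theta)$ for the Fisher information about $\theta$ in $Z'$.

Let $\EE_0$ denote expectation when the $Y_i$ are independent and uniform. The likelihood ratio of the block with respect to this law is $W_\theta=\prod_i(1+\theta\,\xi_v(x_i,Y_i))$. Since $\theta L\le1/8$,
\[
W_\theta\ge\tfrac12,\qquad\Big|\partial_\theta W_\theta-\sum_i\xi_v(x_i,Y_i)\Big|\le L(e^{\theta L}-1)\le2\theta L^2\le4 .
\]
We have $\sum_i\xi_v(x_i,Y_i)=\langle v_2,X\rangle+\langle v_1,X'\rangle$, where
\[
X=\sum_iV_1(x_i)\psi_2(Y_i),\qquad X'=\sum_iV_2(x_i)\psi_1(Y_i).
\]
Put $\bar X=\EE_0[X\mid Z']$ and $\Gamma_z=\EE_0[\bar X\bar X^\top]$, and define $\Gamma_z'$ from $X'$ in the same way. Then
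\begin{equation}\label{eq:block}
F(z,v,\theta)=\EE_0\frac{(\EE_0[\partial_\theta W_\theta\mid Z'])^2}{\EE_0[W_\theta\mid Z']}\le6\big(v_2^\top\Gamma_zv_2+v_1^\top\Gamma_z'v_1+16\big).
\end{equation}
The matrix $\Gamma_z$ depends on $v_1$ but not on $v_2$. This is the reason for using two hidden vectors.

\paragraph{Step 4: the spectrum of $\Gamma_z$.}
Fix $v_1$ and a unit vector $w$. Under $\EE_0$, the variable $\langle w,X\rangle$ is a sum of $L$ martingale differences. Each is bounded by $1$ and has conditional variance at most $2/N$. Hence $w^\top\Gamma_zw\le\EE_0\langle w,X\rangle^2\le2N$.

Let $\vartheta=\sqrt{S/(2N)}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we also have $\EE_0e^{\pm\vartheta\langle w,X\rangle}\le e^S$. For each value $z'$ of $Z'$, let $w_{z'}$ be a unit vector in the direction of the corresponding value of $\bar X$, and put $X^*=\max_{z'}|\langle w_{z'},X\rangle|$. Then
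\[
|\bar X|_2\le\EE_0[X^*\mid Z'],\qquad\EE_0e^{\vartheta X^*}\le2^{S+1}e^S\le e^{3S}.
\]
Thus $\vartheta X^*$ exceeds $3S+y$ with probability at most $e^{-y}$, which gives $\EE_0(\vartheta X^*)^2\le9S^2+6S+2\le17S^2$. We have shown that
\begin{equation}\label{eq:gamma}
\lambda_{\max}(\Gamma_z)\le2N,\qquad\tr\Gamma_z\le\EE_0(X^*)^2\le34NS .
\end{equation}

\paragraph{Step 5: all initial contents at once.}
The content at the start of the block may depend on $v$, so we bound the maximum over $z$. Let $\chi$ be a standard Gaussian vector in $\mathbb R^d$. Using $\EE_{v_2}e^{\langle y,v_2\rangle}\le e^{|y|_2^2/2}$ and then \eqref{eq:gamma},
\begin{align*}
\EE_{v_2}\exp\Big(\frac{v_2^\top\Gamma_zv_2}{8N}\Big)
&=\EE_\chi\EE_{v_2}\exp\Big(\frac{\langle\Gamma_z^{1/2}\chi,v_2\rangle}{\sqrt{4N}}\Big)\le\EE_\chi\exp\Big(\frac{\chi^\top\Gamma_z\chi}{8N}\Big)\\
&=\det\Big(\Id-\frac{\Gamma_z}{4N}\Big)^{-1/2}\le\exp\Big(\frac{\tr\Gamma_z}{4N}\Big)\le e^{9S}.
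\end{align*}
Summing over the $2^S$ values of $z$ and applying Jensen's inequality gives $\EE_v\max_zv_2^\top\Gamma_zv_2\le80NS$. The same bound holds for $v_1^\top\Gamma_z'v_1$. By \eqref{eq:block},
\[
\EE_v\max_z\sup_\theta F(z,v,\theta)\le6(160NS+16)\le1000NS .
\]

Given $\theta$ and $v$, the contents at the ends of the blocks form a Markov chain. The chain rule and the data processing inequality for Fisher information give
\[
\EE_v\mathcal F_v\le1000NS\Big(\frac{n_1}{N^2}+1\Big).
\]
If $c_*$ is small enough, then $1000NS\le1/(240\epsilon^2)$. Comparing with \eqref{eq:fisher}, we get
\[
8\gamma_0n\ge n_1\ge\frac{N}{240000\,S\epsilon^2},
\]
which is the claimed bound. \qed

\end{document}
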